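\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Compressible Dynamics in Deep Matrix Factorization\\ from Arbitrary Small Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide factorizations appear to use few of their parameters when they learn a low-rank target. For a target of rank $r$ and scaled orthogonal initialization, Yaras, Wang, Balzano and Qu proved that gradient descent learns inside a fixed $2r\times2r$ block of each layer, and they suggested that this should extend to arbitrary small initialization. In this work, we prove such an extension, with the optimal block size. From \emph{every} initialization of small norm $\eps$, each layer stays within $O(\eps)$ of a fixed $r\times r$ block at all iterations. The result holds at every depth, with or without weight decay, and for a learning rate independent of $\eps$. It assumes no randomness, balancedness or convergence to a global minimizer. The proof shows that the Gram matrices of the hidden layers are nondecreasing up to a constant factor and an $O(\eps^2)$ term. We also show that the order of the error is optimal, and that neither exact invariance nor the known formula for the subspaces survives beyond orthogonal initialization.
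\end{abstract}

\section{Introduction}

Overparameterized models are often easier to train than small ones, although the solutions they find are simple. Deep matrix factorization is a standard setting in which to study this effect: from small initialization, gradient descent (GD) on a product of wide matrices favors products of low rank \citep{arora19}.

\citet{yaras24} found a precise form of this simplicity in the individual layers. If the target has rank $r$ and each layer starts as a multiple of an orthogonal matrix, then in fixed bases each layer consists of a $2r\times 2r$ block and a multiple of the identity. This observation underlies their compressed factorizations and their fine-tuning method, Deep LoRA. The proof relies on all singular values of an initial layer being equal, so it does not cover Gaussian initialization. The authors expected the phenomenon to be more general, which leads to the question: \emph{does small initialization alone confine learning to fixed low-dimensional subspaces?}

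We show that it does. The main obstacle is time. An arbitrary small initialization can stay near a saddle point for arbitrarily long, and the trajectory may visit several saddles. A layer that is nearly low-rank at every iteration could still rotate slowly, or discard one direction and later acquire another. We rule out both possibilities.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Invariant subspaces for every small initialization.} The whole GD trajectory lies within $O(\eps)$ of one subnetwork of width $r$, and hidden directions that have been learned are never lost (Theorem~\ref{thm:main}).
\item \textbf{Compression and its limits.} The $r\times r$ blocks follow GD on a compressed problem up to an error $O(\eta\eps^2)$ per step (Proposition~\ref{prop:comp}). The width $r$ and the error $O(\eps)$ are optimal (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Related Works.}
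The invariant subspace theorems of \citet{yaras23,yaras24}, surveyed by \citet{balzano25}, assume orthogonal initialization. The extension to two-layer nonlinear networks by \citet{xu26} assumes it for the trained layer. Analyses of deep networks from generic small initialization reach the first saddle after the origin \citep{jacot21,kumar25}, or treat four layers with a balancing regularizer and a target whose singular values are all equal \citep{luo25}. Appendix~\ref{app:related} gives further details and credits the techniques that we use.

\section{Deep Matrix Factorization beyond Orthogonal Initialization}

\subsection{Basic Setup}
Let $\Phi\in\R^{d\times d}$ have rank $r$, where $1\le r<d$, and let $L\ge2$. The parameters are $\Theta=(W_l)_{l=1}^L$ with $W_l\in\R^{d\times d}$. We write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and $\|\cdot\|$ for the spectral norm. We minimize $\ell(\Theta)=\frac12\|W_{L:1}-\Phi\|_F^2$ by
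\begin{equation}\label{eq:gd}
W_l(t+1)=(1-\eta\lambda)W_l(t)-\eta\nabla_{W_l}\ell(\Theta(t)),
\end{equation}
with learning rate $\eta>0$ and weight decay $0\le\lambda\le1/\eta$. Our only assumption on the initialization is
\begin{equation}\label{eq:init}
\|W_l(0)\|\le\eps,\qquad l\in[L].
\end{equation}
For a hidden layer $l\in[L-1]$, the Gram matrix of its incoming and outgoing weights is
\[
K_l=W_lW_l^\top+W_{l+1}^\top W_{l+1}.
\]

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There are $C,\eta_0,\eps_0>0$, depending only on $d$, $L$ and $\Phi$ (and on $\lambda$ if $L=2$), such that the following hold for every trajectory satisfying \eqref{eq:gd} and \eqref{eq:init} with $\eta\le\eta_0$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] There are $U_0,\dots,U_L\in\R^{d\times r}$ with orthonormal columns such that, with $\widetilde W_l(t)=U_l^\top W_l(t)U_{l-1}$,
\begin{equation}\label{eq:main}
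\big\|W_l(t)-U_l\widetilde W_l(t)U_{l-1}^\top\big\|\le C\eps\qquad\text{for all }l\in[L],\ t\ge0.
\end{equation}
\item[(b)] For all $l\in[L-1]$ and $t\le t'$, we have $K_l(t)\preceq C\,(K_l(t')+\eps^2I)$.
\item[(c)] The limit $\Theta(\infty)$ exists. In (a), one can take bases of the row and column spaces of $\Phi$ for $U_0$ and $U_L$, and the top $r$ eigenvectors of $K_l(T)$ for the other $U_l$. Here $T$ is either $\infty$ or any iteration with $\|W_{L:1}(T)-\Phi\|\le\sigma_r(\Phi)/2$.
\end{enumerate}
\end{theorem}

We comment on the consequences of the theorem and on how it compares with earlier results.

\begin{itemize}
\item \textbf{Low-rank bias.} Each layer has at most $r$ singular values above $C\eps$ at any iteration, and the same subspaces serve for all iterations. The constant $C$ does not depend on how long GD stays near saddles, or on whether it leaves them.
\item \textbf{No unlearning.} By (b), once $z^\top K_lz\ge 2C\eps^2$ for a unit vector $z$, this quantity never drops by more than a factor $2C$.
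\item \textbf{Comparison to prior work.} Theorem~2.1 of \citet{yaras24} requires $W_l(0)^\top W_l(0)=\eps_l^2I$ and gives blocks of size $2r$. Theorem~\ref{thm:main} covers a full neighborhood of the origin and gives blocks of size $r$. In the orthogonal case, it shows that half of the $2r$ directions remain at the initial scale. On the other hand, the earlier theorem is exact, allows any scale and learning rate, and gives the subspaces by a formula at initialization. Our subspaces may depend on $\eta$ and $\lambda$. Proposition~\ref{prop:sharp} shows that both the exactness and that formula fail under \eqref{eq:init}.
\end{itemize}

\paragraph{A sketch of analysis.}
Part (a) follows from (b) by letting $t'\to\infty$, once we know that $K_l$ has at most $r$ eigenvalues above $O(\eps^2)$. To prove (b) for $L\ge3$, we rotate $\Phi$ to be positive semidefinite and follow the singular triples $(\sigma_i,u_i,v_i)$ of $W_{L:1}$, which we call modes. Five estimates support one another.
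\begin{enumerate}
\item A mode with $u_i\approx v_i$ grows to constant size and stays there.
\item If modes grow in this way, the total rotation of their singular subspaces is bounded independently of $\eps$.
\item If the rotation is bounded, every mode well above the initial scale has $u_i\approx v_i$.
\item Growth and bounded rotation give (b).
\item Part (b) keeps adjacent layers balanced in a relative sense. This is what lets us follow a small mode in the presence of much larger ones in the other four estimates.
\end{enumerate}
A continuity argument closes the loop. The full proof is in Appendix~\ref{app:proofs}.

\subsection{Compression of the Factorization and Its Limits}

The blocks $\widetilde\Theta=(\widetilde W_l)_{l=1}^L$ have $Lr^2$ entries, compared with $Ld^2$ for the full factorization and $4Lr^2$ for the blocks of \citet{yaras24}. They nearly follow GD on the loss $\ell_C(\widetilde\Theta)=\frac12\|\widetilde W_{L:1}-U_L^\top\Phi U_0\|_F^2$.

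\begin{proposition}\label{prop:comp}
With the bases of Theorem~\ref{thm:main}(c), and after enlarging $C$, for all $t\ge0$ and $l\in[L]$,
\begin{gather*}
\big\|W_{L:1}(t)-U_L\widetilde W_{L:1}(t)U_0^\top\big\|\le C\eps,\\
\big\|\widetilde W_l(t+1)-(1-\eta\lambda)\widetilde W_l(t)+\eta\nabla_{\widetilde W_l}\ell_C(\widetilde\Theta(t))\big\|\le C\eta\eps^2.
\end{gather*}
\end{proposition}

The second bound concerns a single step. We do not claim that a separately trained narrow network leaves each saddle at the same time as the wide one.

\paragraph{What cannot be improved.}
For orthogonal initialization, the invariant subspace of \citet{yaras24} at hidden layer $l$ is
\[
\mathcal S_l=W_{l:1}(0)\,\mathrm{row}(\Phi)+W_{L:l+1}(0)^\top\mathrm{col}(\Phi),
\]
enlarged to dimension $2r$ if necessary. This expression makes sense for any initialization.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
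\item[(a)] In \eqref{eq:main}, the error cannot be made smaller than $\eps$ by using any width less than $d$. With width $r-1$, the error cannot be made to vanish as $\eps\to0$.
\item[(b)] For almost every $\Theta(0)$ there is no exact block decomposition: orthogonal projectors $P_0,\dots,P_L$ with $P_lW_l(0)=W_l(0)P_{l-1}$ are all $0$ or all $I$.
\item[(c)] Let $d=L=3$, $\Phi=e_1e_1^\top$ and $\lambda=0$. There is $c>0$ with the following property. For all small $\eta$ and $\eps$, on a nonempty open set of initializations of norm at most $2\eps$, we have $\dim\mathcal S_1=2$ and $\mathrm{dist}(W_1(t)e_1,\mathcal S_1)\ge c$ for some $t$.
\end{enumerate}
\end{proposition}

\section{Conclusion \& Future Directions}
Small initialization alone confines deep matrix factorization to a subnetwork of width $r$, up to an error of the initial size. Two questions remain.

\paragraph{Dependence on the width.} Our constants are not explicit, and they depend on $d$. It would be useful to have a version that is uniform in $d$.

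\paragraph{Finding the subspaces early.} Theorem~\ref{thm:main}(c) reads the subspaces from a partly trained network. For random initialization, they may be computable at lower cost. We also do not prove convergence to a global minimizer, which fails for some initializations satisfying \eqref{eq:init}.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Small initialization.}
Two-layer factorization from random small initialization is well understood \citep{ye21,jiang23}, so our main contribution is the case $L\ge3$. For deep networks, \citet{li21} and \citet{jacot21} proposed that training passes through saddles of increasing rank. \citet{kumar25} showed, for gradient flow on homogeneous networks, that the sparsity pattern formed near the origin persists until the first saddle. Theorem~\ref{thm:main} covers the whole trajectory, although it does not say which saddles are visited.

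\paragraph{Techniques.}
The end-to-end and singular vector equations for exactly balanced gradient flow are due to \citet{arora18,arora19}. Lemma~\ref{lem:motion} is a perturbed form of them. \citet{luo25} proved that a weighted misalignment of the singular vectors is nonincreasing along that flow. Step~3 below adapts their functional, truncating it and applying it separately below each spectral gap. Bounding GD through approximate balancedness follows \citet{ngue24}. The length bound is the talweg argument of \citet{kurdyka98} and \citet{dk21}; see \citet{josz23} for GD. The multiplicative update \eqref{eq:stack} also appears in \citet{yi26}. For $L=2$ we use the symmetrization of \citet{ye21}.

\section{Proofs}\label{app:proofs}

\paragraph{Conventions.}
Constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $d,L,\Phi$ (and on $\lambda$ if $L=2$). For symmetric matrices, $A\lesssim B$ means $A\preceq CB$. We take $\eta$ and $\eps$ sufficiently small throughout.

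Multiplying $W_L$ and $\Phi$ on the left by an orthogonal matrix, we may assume $\Phi\succeq0$. Let $\sigma_*=\sigma_r(\Phi)$, and let $\Pi$ be the orthogonal projector onto $\ker\Phi$. If $\lambda\ge(\|\Phi\|+2)\eps^{L-2}$, then by \eqref{eq:gd} every step multiplies $\max_l\|W_l\|$ by at most $1-\eta\eps^{L-2}$, and the theorem is immediate. We therefore assume $\lambda\le(\|\Phi\|+2)\eps^{L-2}$.

We interpolate the iterates linearly in the time $\tau=\eta t$. Square brackets denote evaluation at a time, so that $\Theta[\eta t]=\Theta(t)$, and dots denote derivatives in $\tau$. A bar denotes evaluation at the most recent iterate, and $h\in[0,\eta]$ is the time since that iterate. With $\ell_\lambda=\ell+\frac\lambda2\|\Theta\|_F^2$, the speed is $p=\|\dot\Theta\|_F=\|\nabla\ell_\lambda(\bar\Theta)\|_F$.

Write $W=W_{L:1}$, $R=\Phi-W$ and $\nabla_l=\nabla_{W_l}\ell=-W_{L:l+1}^\top RW_{l-1:1}^\top$. For $l\in[L-1]$, put
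\begin{gather*}
M_l=[W_l\ \ W_{l+1}^\top],\qquad D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\\
G_l=W_{L:l+2}^\top RW_{l-1:1}^\top,\qquad \mathcal G_l=\begin{bmatrix}0&G_l^\top\\G_l&0\end{bmatrix}.
\end{gather*}
Then $K_l=M_lM_l^\top$ and $M_l\mathcal G_l=[W_{l+1}^\top G_l\ \ W_lG_l^\top]=-[\nabla_l\ \ \nabla_{l+1}^\top]$. Direct expansion gives
\begin{align}
M_l&=\bar M_l\big(I+h(\bar{\mathcal G}_l-\lambda I)\big),\label{eq:stack}\\
D_l&=(1-h\lambda)^2\bar D_l+h^2\big(\bar\nabla_{l+1}^\top\bar\nabla_{l+1}-\bar\nabla_l\bar\nabla_l^\top\big).\label{eq:D}
\end{align}
Whenever we iterate \eqref{eq:D}, we use $\sum_{k\ge0}\eta\lambda(1-\eta\lambda)^{2k}\le1$.

Most of the work goes into the following lemma, from which the theorem follows quickly.

\begin{lemma}\label{lem:key}
For $l\in[L-1]$ and $t\le t'$, we have $K_l(t)\lesssim K_l(t')+\eps^2I$ and $\sigma_{r+1}(M_l(t))\lesssim\eps$.
\end{lemma}

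\subsection{Bounds valid at every depth}

\begin{lemma}\label{lem:apriori}
At all times, $\|W_l\|\lesssim1$, $\|\nabla_l\|\lesssim p+\lambda$, $\|W_1\Pi\|\le\eps$ and $\|\Pi W_L\|\le\eps$. Moreover, $\int_0^\infty p\,d\tau\lesssim1$.
\end{lemma}

\begin{proof}
\emph{Boundedness.} For a unit vector $v$, let $x_l=W_{l:1}v$ and $q_l=\|x_l\|/\|x_{l-1}\|$. Since $\|x_l\|^2=\ip{W_l^\top x_l}{x_{l-1}}$, we have
\begin{equation}\label{eq:ratio}
q_l\le\|W_l^\top x_l\|/\|x_l\|\qquad\text{whenever }x_l\ne0.
\end{equation}
Suppose that all $\|D_l\|\le1$. Then $q_{l+1}^2\ge q_l^2-1$ and $\|W_{l+1}\|^2\le\|W_l\|^2+1$. Choosing $v$ with $q_1=\|W_1\|$ gives $\|W\|^{2/L}\ge\|W_1\|^2-L$. Hence the set $\mathcal X=\{\ell\le C_0,\ \max_l\|D_l\|\le1\}$ is bounded, where the constant $C_0$ bounds $\ell_\lambda(\Theta(0))$. Fix a closed ball $\mathcal B$ containing the $1$-neighborhood of $\mathcal X$.

If the iterates up to $t$ lie in $\mathcal X$, then the path up to iterate $t+1$ lies in $\mathcal B$. On this path $\|\nabla\ell_\lambda(\Theta)+\dot\Theta\|_F\le C\eta p\le p/2$, so $-\dot\ell_\lambda\ge p^2/2$ and $\|\nabla_l\|\lesssim p+\lambda$. In particular $\int p^2\le 2C_0$, and \eqref{eq:D} gives $\|D_l(t+1)\|\le\eps^2+C\eta\le1$. By induction, all iterates lie in $\mathcal X$.

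\emph{The kernel of $\Phi$.} A step multiplies $W_1\Pi$ on the left by the contraction $(1-\eta\lambda)I-\eta W_{L:2}^\top W_{L:2}$. The argument for $\Pi W_L$ is symmetric.

\emph{Length.} For $a\in\ell_\lambda(\mathcal B)$, let $m_\lambda(a)$ be the minimum of $\|\nabla\ell_\lambda\|_F$ on $\mathcal B\cap\{\ell_\lambda=a\}$. We use two standard facts \citep{vdd98}. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, in a semialgebraic family of functions of one variable, each member is $C^1$ and monotone on the intervals left after deleting a uniformly bounded number of points.

By the first fact, we can select minimizers $\Theta_\lambda(a)$ semialgebraically in $(\lambda,a)$. By the second, applied to each coordinate, $\int\|\Theta_\lambda'(a)\|_F\,da\lesssim1$ uniformly in $\lambda$. Differentiating $\ell_\lambda(\Theta_\lambda(a))=a$ gives $1\le m_\lambda(a)\|\Theta_\lambda'(a)\|_F$. Along the GD path, $m_\lambda(\ell_\lambda)\le 3p/2$, so $-\dot\ell_\lambda\ge p\,m_\lambda(\ell_\lambda)/3$. Therefore $\int p\le3\int da/m_\lambda(a)\lesssim1$.
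\end{proof}

The next lemma handles plateaus of any duration.

\begin{lemma}\label{lem:plateau}
Suppose that $\sigma_k(M_l)\ge c$ and $\sigma_{k+1}(M_l)\le\xi\le c/2$ on a time interval, for a fixed $k\ge0$. (The first condition is void if $k=0$.) Then $K_l[\tau]\lesssim K_l[\tau']+\xi^2I$ for all $\tau,\tau'$ in the interval.
\end{lemma}

\begin{proof}
Let $P$ project onto the top $k$ eigenvectors of $K_l$. By \eqref{eq:stack}, $M_l\dot M_l^\top$ is symmetric, so $\dot K_l=2M_l\dot M_l^\top$ and $\|(I-P)\dot K_l\|\le2\xi p$. The spectral gap gives $\|\dot P\|\lesssim\xi p$, and hence $\|P[\tau]-P[\tau']\|\lesssim\xi$. For a unit vector $z$,
\[
\|M_l[\tau]^\top z\|\lesssim\|P[\tau]z\|+\xi\lesssim\|P[\tau']z\|+\xi\lesssim\|M_l[\tau']^\top z\|+\xi.\qedhere
\]
\end{proof}

\subsection{Relatively balanced networks}\label{app:static}

In this subsection and the next, $L\ge3$. Let $\delta>0$ be a small constant, to be fixed before $\eta_0$ and $\eps_0$, and put
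\[
\mu=2\eps/\delta,\qquad H_l=\big(\tfrac12K_l+\delta\mu^2I\big)^{1/2}.
\]
Until $\delta$ is fixed, implied constants do not depend on it, and $o(1)$ denotes a quantity of size at most $C\delta^c$. We take $\eta\le\delta$ and note that $\lambda=o(1)\mu^{L-2}$. We call the network \emph{relatively balanced} if
\begin{equation}\label{eq:bal}
\|H_l^{-1}D_lH_l^{-1}\|\le\delta,\qquad l\in[L-1].
\end{equation}
In that case, for every vector $z$,
\begin{equation}\label{eq:equiv}
\|W_l^\top z\|^2+\delta\mu^2\|z\|^2\ \text{ and }\ \|W_{l+1}z\|^2+\delta\mu^2\|z\|^2\ \text{ both lie in }\ (1\pm\delta/2)\|H_lz\|^2.
\end{equation}
Let $W=\sum_i\sigma_iu_iv_i^\top$ be an SVD with $\sigma_1\ge\dots\ge\sigma_d$, and define
\[
\rho_i=\sigma_i^{1/L},\qquad s_i=\max(\rho_i,\mu),\qquad x_l^i=W_{l:1}v_i,\qquad y_l^i=W_{L:l+1}^\top u_i.
\]
Note that $\ip{x_l^i}{y_l^j}=\sigma_i\one_{i=j}$.

\begin{lemma}\label{lem:static}
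Under \eqref{eq:bal}, the following hold for $l\in[L-1]$ and all $i,j$.
\begin{enumerate}
\item[(i)] $\|H_l^ex_l^i\|\lesssim s_i^{l+e}$ and $\|H_l^ey_l^i\|\lesssim s_i^{L-l+e}$ for $e\in\{-1,0,1\}$.
\item[(ii)] $\ip{x_l^i}{x_l^j}=\rho_i^{2l}\one_{i=j}+o(1)s_i^{l+1}s_j^{l-1}$. The same holds for $y_l$, with $L-l$ in place of $l$ in the exponents.
\item[(iii)] $\sigma_i(H_l)\lesssim s_i$.
\item[(iv)] If $\rho_i\ge\mu/4$, then $\|\Pi v_i\|=o(1)$. Consequently, $\rho_{r+1}<\mu/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $v$, put $\varrho=\max(\|Wv\|^{1/L},\delta^{1/4}\mu)$. By \eqref{eq:ratio} and \eqref{eq:equiv}, $q_k\ge\varrho$ implies $q_{k+1}\ge q_k/a$, where $a=1+C\sqrt\delta$. If $\|W_{l:1}v\|>(a^L\varrho)^l$, then $q_k>a^L\varrho$ for some $k\le l$. All later ratios then exceed $\varrho$, so $\|Wv\|>\varrho^L$, which is impossible. Thus
\begin{equation}\label{eq:convex}
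\|W_{l:1}v\|\le(1+o(1))\varrho^l,\qquad 0\le l\le L.
\end{equation}
The same bound holds for the transposed network, so below it suffices to treat $x$.

(i) By \eqref{eq:equiv}, $\|H_l^{-1}x_l^i\|\le(1+\delta)\|x_{l-1}^i\|$ and $\|H_lx_l^i\|^2\le(1+\delta)(\|x_{l+1}^i\|^2+\delta\mu^2\|x_l^i\|^2)$. With \eqref{eq:convex}, this gives the stronger bound
\begin{equation}\label{eq:tight}
\|H_l^ex_l^i\|\le(1+o(1))\max(\rho_i,\delta^{1/4}\mu)^{l+e}.
\end{equation}

(ii) Assume $\rho_i\ge\rho_j$. We prove the error bound $o(1)s_i^{l-1}s_j^{l+1}$, which implies the claim for both orders of the indices. If $\rho_i<\delta^{1/4}\mu$, it follows from \eqref{eq:tight}.

Otherwise, let $\hat x=x_l^i/\rho_i^l$, $\hat y=y_l^i/\rho_i^{L-l}$ and $A=H_l/\rho_i$. All the vectors $A^e\hat x$ and $A^e\hat y$ have norm at most $1+o(1)$, and $\ip{\hat x}{\hat y}=1$. Hence $\|\hat x\|$ and $\|\hat y\|$ equal $1+o(1)$, which settles $i=j$. Next, $\ip{A^{-1}\hat x}{A\hat y}=1$ and $\ip{A^{-1}\hat y}{A\hat y}=1+o(1)$. So $A^{-1}\hat x$ and $A^{-1}\hat y$ are both within $o(1)$ of $A\hat y$. For $j\ne i$, we have $\hat y\perp x_l^j$, and therefore
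\[
\ip{x_l^i}{x_l^j}=\rho_i^l\ip{A^{-1}(\hat x-\hat y)}{Ax_l^j}=o(1)\rho_i^{l-1}s_j^{l+1}.
\]

(iii) Applying \eqref{eq:convex} on $\mathrm{span}(v_i,\dots,v_d)$ gives $\sigma_i(W_1)\lesssim s_i$. By \eqref{eq:equiv}, $\sigma_i(W_{l+1})\lesssim\sigma_i(H_l)\lesssim\sigma_i(W_l)+\mu$. Now induct on $l$.

(iv) The vector $\Pi v_i=(W_1\Pi)^\top y_1^i/\sigma_i$ has norm $O(\eps/\mu)=o(1)$. There cannot be $r+1$ orthonormal vectors within $o(1)$ of an $r$-dimensional space.
\end{proof}

A real analytic matrix function of one variable has an analytic SVD, with signed and unordered singular values \citep{bunse91}. Since $W$ is piecewise polynomial in $\tau$, we can take our ordered SVD to be analytic off a locally finite set of times. Differential relations below hold almost everywhere. Put
\[
F_{ij}=u_i^\top\Phi v_j,\qquad R_{ij}=F_{ij}-\sigma_i\one_{i=j},\qquad X_{ij}=u_i^\top\dot Wv_j,\qquad \Omega^\pm_{ij}=\ip{u_i}{\dot u_j}\pm\ip{v_i}{\dot v_j},
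\]
and write $X_{ij}^\pm=X_{ij}\pm X_{ji}$ and $F_{ij}^\pm=F_{ij}\pm F_{ji}$. Differentiating the SVD gives
\begin{equation}\label{eq:svd}
\dot\sigma_i=X_{ii},\qquad X_{ij}^+=(\sigma_j-\sigma_i)\Omega_{ij}^+,\qquad X_{ij}^-=(\sigma_i+\sigma_j)\Omega_{ij}^-\qquad(i\ne j).
\end{equation}

Define $c_0$ by $(2c_0)^L=\sigma_*/4$, and take $\eps$ small enough that $\mu<c_0$. Since $W^\top R=-W_1^\top\nabla_1$ and $RW^\top=-\nabla_LW_L^\top$, we have
\begin{equation}\label{eq:top}
|R_{ij}|+|R_{ji}|\lesssim p+\lambda\qquad\text{whenever }s_i\ge c_0.
\end{equation}
Let $\Lambda\ge8$ be a constant, to be fixed in Step~1 below. We measure the effect of large modes on much smaller ones by
\[
\alpha=p+\sum_{(i,j):\ \Lambda^rs_j\le s_i<c_0}s_i^{L-2}\Big(|F_{ij}|+|F_{ji}|+\frac{s_j}{s_i}\Big).
\]
For all $m,n,j$,
\begin{equation}\label{eq:two}
s_m^{L-2}(|R_{mj}|+|R_{jm}|)\lesssim\alpha+s_j^{L-2},\qquad
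s_js_m^{L-3}(|R_{mn}|+|R_{nm}|)\lesssim\alpha+s_j^{L-2}.
\end{equation}
Indeed, both bounds follow from $\|R\|\lesssim 1$ if $s_m<\Lambda^rs_j$, from \eqref{eq:top} if $s_m\ge c_0$, and from the definition of $\alpha$ otherwise.

\begin{lemma}\label{lem:motion}
Suppose that \eqref{eq:bal} holds on $[0,T]$, and let $k_{ij}=\sum_{l=1}^L\rho_i^{2(L-l)}\rho_j^{2(l-1)}$. Then on $[0,T]$,
\begin{equation}\label{eq:motion}
X_{ij}=k_{ij}R_{ij}+o(1)\max(s_i,s_j)^L\big(\alpha+\min(s_i,s_j)^{L-2}\big).
\end{equation}
Moreover, for $l\in[L-1]$,
\begin{equation}\label{eq:hidden}
\|H_l^{-1}\dot W_lx_{l-1}^j\|\lesssim
\begin{cases}s_j^{l-1}(\alpha+s_j^{L-2})&\text{for every }j,\\
p+\lambda+\sum_{m:\,s_m<c_0}s_m^{L-1}&\text{if }s_j\ge c_0.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The discretization error.} We first show that
\begin{equation}\label{eq:GG}
\|H_l^{-1}M_l\mathcal G_l\|\,\|\mathcal G_l\|\lesssim p+\lambda.
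\end{equation}
Let $g=\max_k\|\nabla_k\|$ and $\xi=\sqrt\delta\mu$. If $l\le L-2$, then $G_l^\top G_l$ is a bounded matrix times $W_{l+2}G_l$. By \eqref{eq:equiv} at layer $l+1$,
\[
\|G_l\|^2\lesssim\|W_{l+2}G_l\|\lesssim\|W_{l+1}^\top G_l\|+\xi\|G_l\|\le g+\xi\|G_l\|.
\]
If $l=L-1\ge2$, the same bound follows from $\|G_l\|^2\lesssim\|W_{l-1}^\top G_l^\top\|$ and \eqref{eq:equiv} at layer $l-1$. So either $\|G_l\|^2\lesssim g$ or $\|G_l\|\lesssim\xi$. Since $\|H_l^{-1}M_l\mathcal G_l\|\lesssim\min(\|G_l\|,g/\xi)$, both cases give \eqref{eq:GG}.

Write $\dot W_l=-\nabla_l+E_l$, with the gradient evaluated at the current time. By \eqref{eq:stack},
\[
[E_l\ \ E_{l+1}^\top]=M_l(\bar{\mathcal G}_l-\mathcal G_l)-h\bar M_l(\bar{\mathcal G}_l-\lambda I)\bar{\mathcal G}_l-\lambda\bar M_l.
\]
Here $\|\bar{\mathcal G}_l-\mathcal G_l\|\lesssim\eta p$, and $\bar H_l^2\lesssim H_l^2$ by \eqref{eq:stack}. Hence \eqref{eq:GG} gives
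\begin{equation}\label{eq:E}
\|H_l^{-1}E_l\|+\|H_l^{-1}E_{l+1}^\top\|\lesssim\eta p+\lambda=o(1)(\alpha+\mu^{L-2}).
\end{equation}

\emph{The expansion.} We have
\begin{equation}\label{eq:expand}
\dot W_l=\sum_{m,n}R_{mn}\,y_l^m(x_{l-1}^n)^\top+E_l,\qquad X_{ij}=\sum_{l=1}^L\ip{y_l^i}{\dot W_lx_{l-1}^j}.
\end{equation}
By \eqref{eq:E} and Lemma~\ref{lem:static}(i), the terms $E_l$ contribute at most the error allowed in \eqref{eq:motion}. The remaining sum is $\sum_{l,m,n}\ip{y_l^i}{y_l^m}R_{mn}\ip{x_{l-1}^n}{x_{l-1}^j}$. The families $(x_0^n)$ and $(y_L^m)$ are orthonormal, and Lemma~\ref{lem:static}(ii) applies to the others. The leading terms add up to $k_{ij}R_{ij}$. Each error term is $o(1)$ times one of
\[
s_i^Ls_m^{L-2}|R_{mj}|,\qquad s_j^Ls_n^{L-2}|R_{in}|,\qquad s_i^{L-l+1}s_j^l\max(s_m,s_n)^{L-3}|R_{mn}|,
\]
according as $l=1$, $l=L$ or $1<l<L$. The first bound in \eqref{eq:two} handles the first two terms. The second bound handles the third, because $s_i^{L-l+1}s_j^l\le\max(s_i,s_j)^L\min(s_i,s_j)$. This proves \eqref{eq:motion}.

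By \eqref{eq:expand}, the left side of \eqref{eq:hidden} is at most a constant times
\[
(\eta p+\lambda)s_j^{l-1}+\sum_{m,n}s_m^{L-l-1}|R_{mn}|\,|\ip{x_{l-1}^n}{x_{l-1}^j}|.
\]
For $l=1$, only $n=j$ occurs, and \eqref{eq:two} and \eqref{eq:top} give the two claims. Let $l\ge2$. For the first claim, bound the inner product by $Cs_j^ls_n^{l-2}$ and use \eqref{eq:two}. For the second, use \eqref{eq:top} if $\max(s_m,s_n)\ge c_0$, and otherwise bound the inner product by $Cs_n^l$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} for $L\ge3$}

Put $u_i^\pm=u_i\pm v_i$ and $N_{ij}=\ip{u_i^-}{\Phi u_j^-}$, so that $N_{jj}\ge0$ measures the misalignment of mode $j$. Fix a continuous function $\chi$ with values in $[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. For constants $\theta,\Gamma>0$, suppose that on $[0,T]$,
\begin{equation}\label{eq:boot}
\max_l\|H_l^{-1}D_lH_l^{-1}\|\le\delta,\qquad \sum_j\chi(\rho_j/\mu)N_{jj}\le\theta^2,\qquad\int_0^\tau\alpha\le\Gamma.
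\end{equation}
The second quantity is a continuous function of $W$, so all three are continuous in time. At time $0$, the first is at most $\eps^2/(\delta\mu^2)=\delta/4$ and the other two vanish. We will show that \eqref{eq:boot} implies the same bounds with the right sides halved. By continuity, \eqref{eq:boot} then holds for every $T$.

The constants are chosen in the order $\Lambda$, $\theta$, $\Gamma$, the constants of Step~3, $\delta$, and finally $\eta_0$ and $\eps_0$. All times below lie in $[0,T]$.

\paragraph{Step 1: Growth of the modes.}
If $\rho_j\ge\mu/2$, then $F_{jj}\ge v_j^\top\Phi v_j-C\theta\ge\sigma_*/2$ for small $\theta$, by \eqref{eq:boot} and Lemma~\ref{lem:static}(iv). So while $\mu/2\le\rho_j\le2c_0$, equations \eqref{eq:svd} and \eqref{eq:motion} give
\begin{equation}\label{eq:growth}
\dot\rho_j/\rho_j=a_j\rho_j^{L-2}+e_j,\qquad \sigma_*/8\le a_j\le\|\Phi\|+1,\qquad e_j=o(1)\alpha.
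\end{equation}
We take $\delta$ small enough that $\int|e_j|\le1/10$.

Let the \emph{growth interval} $\cI_j$ run from the first time $\rho_j=\mu$ to the first time $\rho_j=2c_0$, or to $T$ if the latter does not occur. It is empty if $\rho_j$ never reaches $\mu$, which is the case for $j>r$. In the range of \eqref{eq:growth}, the function $\rho_j\exp(-\int e_j)$ is within a factor $e^{1/10}$ of $\rho_j$, and its derivative is comparable to $\rho_j^{L-1}$. Integrating, we obtain the following facts, with constants independent of $\Lambda$, $\theta$ and $\Gamma$.
\begin{enumerate}
\item[(G1)] We have $s_j=\mu$ before $\cI_j$ and $s_j\ge c_0$ after it. If $\tau\le\tau'$, then $s_j[\tau]\lesssim s_j[\tau']$, with constant $2$ when both times lie in $\cI_j$.
\item[(G2)] For $0\le n\le L-3$ and every $\tau$, we have $\int_{\cI_j\cap[\tau,T]}s_j^n\lesssim s_j[\tau]^{n+2-L}$. Also $\int_{\cI_j}s_j^{L-1}\lesssim1$.
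\item[(G3)] If $s_j[\tau]\le c_0$, then $s_j\le2s_j[\tau]$ for a duration $c\,s_j[\tau]^{2-L}$ after $\tau$.
\end{enumerate}

For $b\in[r]$, let the \emph{gap interval} $\cJ_b$ run from the first time $\tau_b$ to the last time at which $s_b\ge\Lambda s_{b+1}$. It is empty if there is no such time. We claim that for a large enough constant $\Lambda$,
\begin{equation}\label{eq:gap}
s_{b+1}\le2s_{b+1}[\tau_b]\ \text{ on }\cJ_b\cap\cI_b,\qquad s_b\ge2s_{b+1}\ \text{ on }\cJ_b.
\end{equation}
If $\cJ_b\cap\cI_b$ is nonempty, it starts at $\tau_b$, and by (G2) its length is at most $C(\Lambda s_{b+1}[\tau_b])^{2-L}$. So (G3) gives the first claim, and (G1) then gives the second on $\cJ_b\cap\cI_b$. On the rest of $\cJ_b$ we have $s_b\ge c_0$. There we also have $s_{b+1}\lesssim1/\Lambda$, by (G1) with $\tau'$ the last point of $\cJ_b$. This proves \eqref{eq:gap} and fixes $\Lambda$.

\paragraph{Step 2: The total rotation is bounded.}
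Define
\[
\omega_b=\sum_{i\le b<j}s_i^{L-2}(|F_{ij}|+|F_{ji}|),\qquad \zeta_b=s_{b+1}\sum_{i\le b}s_i^{L-3}\one_{\cI_i}
\]
on $\cJ_b\cap\cI_b$, and set both to zero elsewhere. At most $r$ of the ratios $s_b/s_{b+1}$ exceed $1$. So if $\Lambda^rs_j\le s_i<c_0$, the current time lies in $\cJ_b\cap\cI_b$ for some $i\le b<j$. Hence $\alpha\lesssim p+\sum_b(\omega_b+\zeta_b)$. By \eqref{eq:gap} and (G2), $\int\zeta_b\lesssim1$. We now prove $\int\omega_b\lesssim1$ by induction on $b$.

We work on $\cJ_b\cap\cI_b$, where $\lambda\le s_{b+1}^{L-2}\le\zeta_b$. For $i\le b<j$, we have $k_{ij}=(\sigma_i^2-\sigma_j^2)/(\rho_i^2-\rho_j^2)$, so \eqref{eq:svd} and \eqref{eq:motion} give
\begin{equation}\label{eq:rot}
\ip{u_j}{\dot u_i}=\frac{\sigma_iX_{ji}+\sigma_jX_{ij}}{\sigma_i^2-\sigma_j^2}=\frac{\sigma_iF_{ji}+\sigma_jF_{ij}}{\rho_i^2-\rho_j^2}+o(1)(\alpha+s_j^{L-2}).
\end{equation}
The same holds for $\ip{v_j}{\dot v_i}$ with $X$ and $F$ transposed. These formulas use only the gap, so they are valid on all of $\cJ_b$.

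Let $\gamma=s_b^{L-2}$ and $\gamma_i=\min(s_i,\Lambda^rs_b)^{L-2}$, so that $\gamma\le\gamma_i\lesssim\gamma$. Let
\[
e=\delta^c\alpha+p+\zeta_b+\sum_{b'<b}\omega_{b'},
\]
where $c$ is the exponent of the $o(1)$ in \eqref{eq:rot}. If $\delta^c\Gamma\le1$, then $\int e\lesssim1$ by the induction hypothesis. We claim that
\begin{equation}\label{eq:oja}
\ip{u_j}{\dot u_i}=\gamma_iF_{ji}+O(e),\qquad\ip{v_j}{\dot v_i}=\gamma_iF_{ij}+O(e).
\end{equation}
Indeed, the last fraction in \eqref{eq:rot} differs from $s_i^{L-2}F_{ji}$ by $O(s_i^{L-3}s_j(|F_{ij}|+|F_{ji}|))$. This is $O(\zeta_b)$ if $s_i<c_0$, and $O(p+\lambda)$ otherwise. If $s_i>\Lambda^rs_b$, then $s_i^{L-2}(|F_{ij}|+|F_{ji}|)$ is itself $O(e)$, because it is either covered by \eqref{eq:top} or is a term of some $\omega_{b'}$ with $b'<b$.

Let $\varphi$ be the nuclear norm of $F^{(b)}=(F_{ik})_{i,k\le b}$, and let $z=\big(\sum_{i\le b<j}(F_{ij}^2+F_{ji}^2)\big)^{1/2}$. Both depend only on the two top-$b$ singular subspaces, so both are absolutely continuous in time. The preceding argument also shows that $\omega_b\lesssim\gamma z+e$.

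By \eqref{eq:boot}, $F^{(b)}$ is within $O(\theta)$ of the symmetric matrix $(v_i^\top\Phi v_k)_{i,k\le b}\succeq\frac{\sigma_*}{2}I$. Its orthogonal polar factor $Z$, which is the gradient of the nuclear norm, therefore equals $I+O(\theta)$. Rotations within the two subspaces change neither $\varphi$ nor $z$. For a small enough constant $\theta$, which we now fix, \eqref{eq:oja} gives
\begin{equation}\label{eq:phi}
\dot\varphi=\sum_{i,k\le b<j}Z_{ik}\big(\ip{u_j}{\dot u_i}F_{jk}+F_{ij}\ip{v_j}{\dot v_k}\big)\ge c\gamma z^2-Cez,\qquad|\dot z|\lesssim\gamma z+e.
\end{equation}

Next, let $\hat\Phi=\left[\begin{smallmatrix}0&\Phi\\\Phi&0\end{smallmatrix}\right]$, and let $\mathcal C$ be the finite set of sums of $b$ eigenvalues of $\hat\Phi$, with repetition allowed. We claim that $\mathrm{dist}(\varphi,\mathcal C)\lesssim z^2$. A singular triple $(\vartheta,\xi,\xi')$ of $F^{(b)}$ gives a unit vector $x=(\sum_i\xi_iu_i,\sum_i\xi_i'v_i)/\sqrt2$ with $x^\top\hat\Phi x=\vartheta$ and $\|\hat\Phi x-\vartheta x\|\le z$. So some eigenvalue $\vartheta_0$ of $\hat\Phi$ satisfies $\|(\hat\Phi-\vartheta_0I)x\|\le2z$. The nonzero eigenvalues of $\hat\Phi-\vartheta_0I$ are bounded away from zero, and hence
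\[
|\vartheta-\vartheta_0|=|x^\top(\hat\Phi-\vartheta_0I)x|\lesssim\|(\hat\Phi-\vartheta_0I)x\|^2\lesssim z^2.
\]
Summing over the singular values proves the claim.

For $c_1,\kappa\in(0,1)$, put $y=c_1z+\kappa$ and
\[
\Xi=\sum_{a\in\mathcal C}\mathrm{sign}(\varphi-a)\Big(\sqrt{|\varphi-a|+y^2}-y\Big).
\]
This is a $C^1$ function of $(\varphi,y)$ with $|\Xi|\lesssim1$, $|\partial_y\Xi|\lesssim1$ and $\partial_\varphi\Xi\lesssim1/y$. The claim gives $\partial_\varphi\Xi\gtrsim1/(z+\kappa)$. By \eqref{eq:phi},
\[
\dot\Xi\ge\frac{c\gamma z^2}{z+\kappa}-Cc_1\gamma z-\frac{Ce}{c_1}.
\]
Integrate, let $\kappa\to0$, and take $c_1$ to be a small constant. We obtain $\int\gamma z\lesssim1+\int e\lesssim1$, which completes the induction.

Thus $\int_0^T\alpha\le C_1$, with $C_1$ independent of $\Gamma$. We fix $\Gamma=2C_1$, which halves the third bound in \eqref{eq:boot}.

\paragraph{Step 3: Alignment of the singular vectors.}
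Let $\nu=\delta^{c'}\mu$, where $c'\in(0,1/2)$ is so small that $(\mu/\nu)^{L-2}$ times the $o(1)$ of \eqref{eq:motion} is still $o(1)$. For $0\le b<r$, set $w_j=(\rho_j^2-\nu^2)_+$ if $j>b$ and $w_j=0$ if $j\le b$, and define
\[
\Psi_b=\sum_{j>b}w_jN_{jj}.
\]
Write $s=s_{b+1}$. Suppose that $s_b\ge As$ for some $A\ge2$, and that $N_{ii}\le\psi$ for all $i\le b$. We claim that
\begin{equation}\label{eq:Psi}
\dot\Psi_b\le-c\Psi_b^{L/2}+C\big(o(1)+\sqrt\psi+A^{-1}\big)\,s^2(\alpha+s^{L-2}).
\end{equation}
For $b=0$ there is no hypothesis, and the terms $\sqrt\psi$ and $A^{-1}$ are absent.

Let $Y_{ij}=\ip{u_i^+}{\Phi u_j^-}$, so that $Y_{ij}-Y_{ji}=-2F_{ij}^-$. From $\dot u_j^-=\frac12\sum_i(u_i^-\Omega_{ij}^++u_i^+\Omega_{ij}^-)$ and \eqref{eq:svd},
\[
\dot\Psi_b=\frac12\sum_{i,j}\frac{w_j-w_i}{\sigma_j-\sigma_i}N_{ij}X_{ij}^++\sum_{i,j}\frac{w_j}{\sigma_i+\sigma_j}Y_{ij}X_{ij}^-.
\]
Terms with $i,j\le b$ or with $\max(\rho_i,\rho_j)\le\nu$ are zero. In the other terms, a divided difference at equal arguments is read as a derivative. This is consistent for $i\ne j$, because then $X_{ij}^+=0$.

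For $i,j>b$, the two coefficients are at most $(\mu/\nu)^{L-2}\max(s_i,s_j)^{2-L}$. If exactly one index is at most $b$, they are $O(s^2\max(s_i,s_j)^{-L})$. So by \eqref{eq:motion}, replacing $X_{ij}$ by $k_{ij}R_{ij}$ costs $o(1)s^2(\alpha+s^{L-2})$. Replacing $R_{ij}$ by $F_{ij}$ then only increases the sum, since $N_{jj}\ge0$. It remains to bound
\[
\frac12\sum_{i,j}(\sigma_i+\sigma_j)\frac{w_j-w_i}{\rho_j^2-\rho_i^2}N_{ij}F_{ij}^++\sum_{i,j}w_j\kappa_{ij}Y_{ij}F_{ij}^-,\qquad \kappa_{ij}=\frac{\sigma_j-\sigma_i}{\rho_j^2-\rho_i^2},
\]
where $0\le\kappa_{ij}\lesssim\max(\rho_i,\rho_j)^{L-2}$.

\emph{Pairs with $i\le b<j$.} Here $|N_{ij}|+|Y_{ji}|\lesssim\sqrt\psi$, and $Y_{ij}F_{ij}^-=(Y_{ji}-2F_{ij}^-)F_{ij}^-\le Y_{ji}F_{ij}^-$. The terms $(i,j)$ and $(j,i)$ therefore contribute at most $C\sqrt\psi\,s^2s_i^{L-2}(|F_{ij}|+|F_{ji}|)$. By \eqref{eq:two}, this is allowed in \eqref{eq:Psi}.

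\emph{Pairs with $i,j>b$.} Replacing each $w_j$ by $\rho_j^2$ changes the coefficients by $O(\nu^2s^{L-2})=o(1)s^L$. For the first sum, this holds because the divided difference of $x\mapsto\min(x,\nu^2)$ at $\rho_i^2,\rho_j^2$ is at most $\nu^2/\max(\rho_i,\rho_j)^2$. Next, $\rho_j^2\kappa_{ij}=\sigma_j+\pi_{ij}$, where
\[
\pi_{ij}=\pi_{ji}=\rho_i^2\rho_j^2\,\frac{\rho_j^{L-2}-\rho_i^{L-2}}{\rho_j^2-\rho_i^2}\ge0.
\]
By symmetry, $\sum\pi_{ij}Y_{ij}F_{ij}^-=-\sum\pi_{ij}(F_{ij}^-)^2\le0$. What is left is $\sum_{i,j>b}\sigma_j(N_{ij}F_{ij}^++Y_{ij}F_{ij}^-)$. Extending this sum to all $i$ adds terms of size $O(s^L(|F_{ij}|+|F_{ji}|))$ with $i\le b$. By \eqref{eq:two}, these are $O(A^{-1}s^2(\alpha+s^{L-2}))$. Finally,
\[
\sum_i(u_i^-F_{ij}^++u_i^+F_{ij}^-)=2\sum_i(u_iF_{ij}-v_iF_{ji})=-2\Phi u_j^-.
\]
So the extended sum equals $-2\sum_{j>b}\sigma_j\|\Phi u_j^-\|^2\le-2\sigma_*\sum_{j>b}\rho_j^LN_{jj}$. Since $N_{jj}\lesssim1$, this is at most $-c\Psi_b^{L/2}$, and \eqref{eq:Psi} follows.

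\emph{Induction over the modes.} By (G1), there is $C_2\ge1$ with $s_j[\tau]^2\le C_2s_j[\tau']^2$ for $\tau\le\tau'$. Put $\psi_{r-1}=\theta^2/(64r)$. Going downward in $b$, put $\psi_b'=\psi_b/(2C_2)$, and for $b\ge1$ choose $A_b$ large and then $\psi_{b-1}\le\psi_b'/A_b^2$ small. With $\delta$ small, we can arrange that the coefficient in \eqref{eq:Psi} satisfies
\[
C\big(o(1)+\sqrt{2\psi_{b-1}}+A_b^{-1}\big)\le\min\big(c(\psi_b')^{L/2},\ \psi_b'/\Gamma\big)
\]
for every $b$, where only the $o(1)$ term is present for $b=0$. We show by induction on $b$ that $\Psi_b\le\psi_bs_{b+1}^2$ on $[0,T]$.

Let $b\ge1$. At times when $s_b\le A_bs_{b+1}$, we have $\Psi_b\le\Psi_{b-1}\le\psi_b's_{b+1}^2$. The other times form intervals. On the closure of each of them, $\Psi_b$ is absolutely continuous, and $\Psi_b\le\psi_b's_{b+1}^2$ at the left endpoint. On these intervals, $\rho_i\ge2\mu$ for $i\le b$, so the bound on $\Psi_{i-1}$ gives $N_{ii}\le2\psi_{b-1}$. Thus \eqref{eq:Psi} applies. For $b=0$ we use the single interval $[0,T]$, noting that $\Psi_0[0]=0$.

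Given $\tau$ in such an interval, go back to the last time at which $\Psi_b\le\psi_b's_{b+1}^2$. From then until $\tau$, \eqref{eq:Psi} gives $\dot\Psi_b\le\psi_b's_{b+1}^2\alpha/\Gamma$. Hence $\Psi_b[\tau]\le2C_2\psi_b's_{b+1}[\tau]^2=\psi_bs_{b+1}[\tau]^2$, as required.

If $\rho_j\ge\mu/4$, then $j\le r$ and $\rho_j^2-\nu^2\ge s_j^2/32$. The bound on $\Psi_{j-1}$ then gives $N_{jj}\le32\psi_{r-1}=\theta^2/(2r)$. This halves the second bound in \eqref{eq:boot}.

\paragraph{Step 4: Monotonicity of the Gram matrices.}
Let $\hat H_l=(K_l+\mu^2I)^{1/2}$, so that $H_l^2\preceq\hat H_l^2\preceq2H_l^2+\mu^2I$. We claim that
\begin{equation}\label{eq:mono}
\hat H_l[\tau_0]^2\lesssim\hat H_l[\tau]^2\qquad\text{for }\tau_0\le\tau.
\end{equation}
The endpoints of the growth intervals cut $[0,T]$ into at most $2r+1$ pieces, and it suffices to prove \eqref{eq:mono} on each piece.

On a piece outside all growth intervals, there is a fixed $k$ such that $s_i\ge c_0$ for $i\le k$ and $s_{k+1}=\mu$. Then $\sigma_{k+1}(M_l)\lesssim\mu$ by Lemma~\ref{lem:static}(iii), and $\sigma_k(M_l)\gtrsim\sigma_k(W)\gtrsim1$ if $k\ge1$. So Lemma~\ref{lem:plateau} applies.

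Any other piece has length $O(\mu^{2-L})$ by (G2). For the rest of this step, times and integrals range over the part of such a piece after $\tau_0$. Put
\[
\beta=\alpha+\mu^{L-2}+\sum_js_j^{L-1}\one_{\cI_j},\qquad g_m=s_m^{L-2}\one_{\cI_m},
\]
and note that $\int\beta\lesssim1$.

\emph{Projectors.} When $b=0$ or $s_b>\mu$, let $Q_l^b$ be the orthogonal projector onto $\mathrm{span}(x_l^1,\dots,x_l^b)^\perp$. For $i\le b$, the vectors $\hat x^i=x_l^i/s_i^l$ and $\hat y^i=y_l^i/s_i^{L-l}$ are bounded and biorthogonal. Hence $\|\hat x^1\wedge\dots\wedge\hat x^b\|\gtrsim1$. For $l\in[L-1]$ and a unit vector $\xi$, Lemma~\ref{lem:static}(i) and (iii) give
\[
\|\hat x^1\wedge\dots\wedge\hat x^b\|\,\|Q_l^bH_l\xi\|=\|\hat x^1\wedge\dots\wedge\hat x^b\wedge H_l\xi\|\le\prod_{i\le b+1}\sigma_i(H_l)\prod_{i\le b}\|H_l^{-1}\hat x^i\|\lesssim s_{b+1}.
\]
Therefore
\begin{equation}\label{eq:QH}
\|Q_l^bH_l\|+\|Q_l^bW_l\|+\|Q_l^b\hat H_l\|\lesssim s_{b+1}.
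\end{equation}
On $\cJ_b$, for $m\le b$, we have $\|Q_0^b\dot v_m\|\lesssim\beta+g_m$. This follows from \eqref{eq:rot}, using the last expression on $\cI_m$, and the middle expression with $\|X\|\lesssim p$ after $\cI_m$. Similarly, the two cases of \eqref{eq:hidden} give $\|H_l^{-1}\dot W_lx_{l-1}^m\|\lesssim s_m^{l-1}(\beta+g_m)$. Since $Q_l^bW_l=Q_l^bW_lQ_{l-1}^b$, we have
\[
Q_l^b\dot x_l^m=Q_l^b\dot W_lx_{l-1}^m+Q_l^bW_lQ_{l-1}^b\dot x_{l-1}^m.
\]
Induction on $l$ with \eqref{eq:QH} now yields
\begin{equation}\label{eq:leak}
\|Q_l^b\dot x_l^m\|\lesssim s_{b+1}s_m^{l-1}(\beta+g_m)\qquad\text{on }\cJ_b,\quad m\le b,\quad l\in[L-1].
\end{equation}

\emph{Following a fixed vector.} Fix $l$ and a unit vector $\xi$, and let $z=\hat H_l[\tau_0]\xi$. Put $n_b=\|Q_l^bz\|$ and $f_b=n_b/s_{b+1}$, with $f_b=0$ when $Q_l^b$ is not defined. By \eqref{eq:QH}, $f_b[\tau_0]\lesssim1$. Biorthogonality gives
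\begin{equation}\label{eq:coef}
z=Q_l^bz+\sum_{m\le b}a_m\hat x^m,\qquad a_m=\ip{\hat y^m}{Q_l^{m-1}z-Q_l^bz}=O(n_{m-1}).
\end{equation}
Take $b$ to be the number of indices with $s_i>\mu$. Then \eqref{eq:coef} and Lemma~\ref{lem:static}(i) give $\|\hat H_l^{-1}z\|\lesssim f_0+\dots+f_r$. So \eqref{eq:mono} follows once we prove
\begin{equation}\label{eq:f}
\sup f_b+\int f_bg_{b+1}\lesssim1,\qquad 0\le b\le r.
\end{equation}

We use induction on $b$. For $b=0$, the quantity $n_0=\|z\|\lesssim s_1[\tau_0]$ is constant, and \eqref{eq:f} follows from (G1) and (G2). For $b\ge1$, let $\beta_b=\sum_{m\le b}f_{m-1}(\beta+g_m)$. By the induction hypothesis, $\int\beta_b\lesssim1$.

Off $\cJ_b$, we have $f_b\le\Lambda f_{b-1}$. We also have $g_{b+1}\lesssim g_b+\beta$ there, because at a time in $\cI_{b+1}\setminus\cI_b$ we have $s_{b+1}\ge c_0/\Lambda$. This gives \eqref{eq:f} off $\cJ_b$.

On $\cJ_b$, let $\tau_1$ be the first time under consideration. Either $\tau_1=\tau_0$, or $s_b=\Lambda s_{b+1}$ at $\tau_1$. In both cases $f_b[\tau_1]\lesssim1$. The function $n_b$ is the distance from $z$ to a subspace that moves in a Lipschitz manner. Differentiating this distance and using \eqref{eq:coef} and \eqref{eq:leak},
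\[
\dot n_b\le\sum_{m\le b}|a_m|\,s_m^{-l}\|Q_l^b\dot x_l^m\|\lesssim s_{b+1}\beta_b,\qquad\text{so}\qquad n_b[\tau]\lesssim s_{b+1}[\tau_1]+\int_{\tau_1}^\tau s_{b+1}\beta_b.
\]
By (G1), $f_b\lesssim1$. By Fubini's theorem and (G2),
\[
\int_{\cJ_b}f_bg_{b+1}=\int_{\cJ_b\cap\cI_{b+1}}n_bs_{b+1}^{L-3}\lesssim1+\int\beta_b\lesssim1.
\]
This proves \eqref{eq:f}, and hence \eqref{eq:mono}.

\paragraph{Step 5: Relative balance is preserved.}
Now fix $\delta$ small enough for all the preceding steps. By \eqref{eq:mono}, $H_l[\tau_0]^2\lesssim\delta^{-1}H_l[\tau]^2$ for $\tau_0\le\tau$. By \eqref{eq:GG} and $\|H_l^{-1}M_l\|\le\sqrt2$, at every iterate and for every vector $z$,
\[
|z^\top(\nabla_{l+1}^\top\nabla_{l+1}-\nabla_l\nabla_l^\top)z|\le\|\mathcal G_lM_l^\top z\|^2\lesssim(p+\lambda)\|H_lz\|^2.
\]
Iterating \eqref{eq:D} and using $\int p\lesssim1$, we obtain
\[
|z^\top D_l[\tau]z|\le\eps^2\|z\|^2+\frac{C\eta}{\delta}\|H_l[\tau]z\|^2\le\Big(\frac\delta4+\frac{C\eta}\delta\Big)\|H_l[\tau]z\|^2.
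\]
For $\eta\le\delta^2/(4C)$, this halves the first bound in \eqref{eq:boot}.

Thus \eqref{eq:boot} and \eqref{eq:mono} hold at all times. Since $\delta$ is now a constant, $\mu\lesssim\eps$, and \eqref{eq:mono} gives the first claim of Lemma~\ref{lem:key}. Lemma~\ref{lem:static}(iii) and (iv) give the second. \qed

\subsection{Proof of Lemma~\ref{lem:key} for $L=2$}

We may take $\Phi=\mathrm{diag}(\phi_i)$. Put $X=W_1^\top$ and $Y=W_2$, and let a superscript $+$ denote the next iterate. A step multiplies the $i$-th row of $[X\ \ Y]$ on the right by
\[
I-\eta\begin{bmatrix}\lambda I+Y^\top Y&-\phi_iI\\-\phi_iI&\lambda I+X^\top X\end{bmatrix}.
\]
This is a contraction if $\phi_i\le\lambda$, so those rows remain $O(\eps)$. If no other rows exist, we are done. Otherwise, let $A$ and $B$ consist of the other rows of $(X+Y)/2$ and $(X-Y)/2$. There are at most $r$ such rows, and on them $\Sigma=\mathrm{diag}(\phi_i-\lambda)\succ0$. Then
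\[
A^+=A+\eta\big(\Sigma A-\tfrac12AK_1-\tfrac12BD_1\big),\qquad
B^+=B-\eta\big((\Sigma+2\lambda I)B+\tfrac12BK_1+\tfrac12AD_1\big).
\]
The second equation gives $\|B^+\|_F\le(1-c\eta)\|B\|_F+C\eta\|D_1\|$, so $\sup\|B\|\lesssim\eps+\sup\|D_1\|$. Also $\|\nabla_2-\nabla_1^\top\|\lesssim\|X-Y\|\lesssim\eps+\|B\|$. So \eqref{eq:D} and Lemma~\ref{lem:apriori} give $\sup\|D_1\|\lesssim\eps^2+\eta(\eps+\sup\|B\|)$. For small $\eta$, both $B$ and $D_1$ therefore remain $O(\eps)$. With $P=AA^\top$ and $\Delta=\Sigma-P$, it follows that
\begin{equation}\label{eq:A}
K_1=2A^\top A+O(\eps^2),\qquad A^+=(I+\eta\Delta)A+O(\eta\eps^2).
\end{equation}
In particular, $\sigma_{r+1}(M_1)\lesssim\eps$.

\emph{Windows of duration at most $1/\eps$.} By \eqref{eq:A}, $\|\Delta A\|\lesssim p+\eps^2$, and so
\begin{align*}
\Delta^+&=(I-\eta P)\Delta(I-\eta P)-\eta^2(P\Delta P+\Delta P\Delta)+O(\eta\eps^2)\\
&=(I-\eta P)\Delta(I-\eta P)+O(\eta^2p+\eta\eps^2).
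\end{align*}
Let $m$ be the norm of the negative part of $\Delta$, and let $Q$ project onto its negative eigenspace, so that $\Delta\succeq-mQ$. Since $QPQ\succeq Q\Sigma Q\succeq cQ$, we have $\|(I-\eta P)Q\|^2\le1-c\eta$. Therefore
\[
m^+\le(1-c\eta)m+C\eta(\eta p+\eps^2).
\]
Summing gives $\sum\eta m\lesssim1$ over any window of duration at most $1/\eps$. For a unit vector $z$, we have $\|A^+z\|\ge(1-\eta m)\|Az\|-C\eta\eps^2$. Hence $K_1(t)\lesssim K_1(t')+\eps^2I$ for $t\le t'$ in such a window.

\emph{All times.} Since $I+\eta\Delta=\big(I+\eta\Sigma(I-\eta P)^{-1}\big)(I-\eta P)$, equation \eqref{eq:A} gives
\[
\sigma_j(A^+)\ge(1+c\eta)\,\sigma_j(A)\big(1-\eta\sigma_j(A)^2\big)-C\eta\eps^2.
\]
The right side is increasing in $\sigma_j(A)$ on the relevant bounded range. For a small constant $c_0$, it is at least $(1+c\eta/2)\sigma_j(A)$ when $\eps\le\sigma_j(A)\le c_0$. So once $\sigma_j(A)$ reaches $\eps$, it exceeds $c_0$ within a duration $O(\log(1/\eps))$ and stays above $c_0$.

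This defines at most $r$ windows, each shorter than $1/\eps$. Outside them, every singular value of $A$ is below $\eps$ or above $c_0$. By \eqref{eq:A} and \eqref{eq:stack}, Lemma~\ref{lem:plateau} applies there with $\xi=O(\eps)$. Composing the bounds over at most $2r+1$ pieces completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (b) is contained in Lemma~\ref{lem:key}. The path has finite length, so $\Theta(\infty)$ exists. Let $P_0=P_L=I-\Pi$, and for $l\in[L-1]$ let $P_l$ project onto the top $r$ eigenvectors of $K_l(\infty)$. Letting $t'\to\infty$ in Lemma~\ref{lem:key} gives
\[
(I-P_l)K_l(t)(I-P_l)\lesssim\eps^2I\qquad\text{for all }t.
\]
Together with Lemma~\ref{lem:apriori}, this shows that $\|(I-P_l)W_l(t)\|\lesssim\eps$ and $\|W_l(t)(I-P_{l-1})\|\lesssim\eps$ for every $l\in[L]$. Hence $\|W_l(t)-P_lW_l(t)P_{l-1}\|\lesssim\eps$, which proves (a), and (c) for $T=\infty$.

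If $\|W(T)-\Phi\|\le\sigma_*/2$, then $\sigma_r(M_l(T))\gtrsim\sigma_r(W(T))\gtrsim1$. The projector $P_l'$ onto the top $r$ eigenvectors of $K_l(T)$ thus satisfies $P_l'\lesssim K_l(T)$, so $\|(I-P_l)P_l'\|\lesssim\eps$. The two projectors have equal rank, and hence $\|P_l-P_l'\|\lesssim\eps$. We may therefore use $P_l'$ in place of $P_l$. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}

The first bound follows by multiplying the estimates \eqref{eq:main}, since the weights are bounded. For the second, complete each $U_l$ to an orthonormal basis. In these bases, the off-diagonal blocks of each $W_l$ are $O(\eps)$, and those of $\Phi$ vanish. The leading block of a product of such matrices and their transposes equals the product of the leading blocks up to $O(\eps^2)$. Hence $U_l^\top\nabla_lU_{l-1}=\nabla_{\widetilde W_l}\ell_C(\widetilde\Theta)+O(\eps^2)$, and we substitute this into \eqref{eq:gd}. \qed

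\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) Work in bases where $\Phi=\mathrm{diag}(\phi_i)\succeq0$, and take $\lambda=0$ and $W_l(0)=\eps I$. Every matrix of rank less than $d$ is at distance at least $\eps$ from $W_l(0)$. The layers remain equal and diagonal, with entries evolving by $w\mapsto w+\eta w^{L-1}(\phi_i-w^L)$. For small $\eta$, the $r$ entries with $\phi_i>0$ increase to $\phi_i^{1/L}$. So each limiting layer is at distance at least $\sigma_*^{1/L}$ from all matrices of rank at most $r-1$.

(b) The relations imply that $P_1$ commutes with $W_1(0)W_1(0)^\top$ and with $W_2(0)^\top W_2(0)$. For almost every initialization, the first matrix has simple eigenvalues, and the second has no zero entry in an eigenbasis of the first. This forces $P_1\in\{0,I\}$. Almost every initialization also has invertible layers, so all the $P_l$ have the same rank.

(c) Take $W_1(0)=W_3(0)=\eps e_1e_1^\top$ and
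\[
W_2(0)=\frac\eps2\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},
\]
so that $\mathcal S_1=\mathrm{span}(e_1,e_2)$. GD preserves the form $W_1=W_3^\top=ae_1^\top$, $W_2=B=B^\top$. With $\varrho=1-a^\top Ba$, a step is
\[
[a^+\ \ B^+]=[a\ \ B]\begin{bmatrix}1&\eta\varrho a^\top\\\eta\varrho a&I\end{bmatrix}.
\]
The weights are bounded, so $\varrho^+=\varrho(1-O(\eta))>0$. Hence the multiplier is entrywise nonnegative, and all entries of $[a\ \ B]$ are nonnegative and nondecreasing.

During an initial period of duration $c/\eps$, all entries are $O(\eps)$ and $\varrho\ge1/2$. After the first third of this period, $a_2\gtrsim\eps$. After the second third, $a_3\gtrsim\eps$. At its end, every entry of $B$ is at least a constant times $\eps$. At that time, the third row of $[a\ \ B]$ is entrywise at least a positive constant times the sum of the first two rows. This inequality is preserved by right multiplication with nonnegative matrices, so $a_3\gtrsim\|a\|$ from then on.

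The entry $B_{11}$ is bounded and gains at least $\eta\varrho\eps^2$ at each step, so $\varrho\to0$. For large $t$, therefore, $\|a\|\gtrsim1$ and $\mathrm{dist}(W_1(t)e_1,\mathcal S_1)=a_3\gtrsim1$. Fix such a $t$. Near this initialization, both $W_1(t)$ and $\mathcal S_1$ depend continuously on $\Theta(0)$, so the bound holds on an open set with half the constant. \qed

\end{document}
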